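# SHARP ACCURACY LIMITS FOR SCHRÖDINGER BRIDGES ON COARSE STATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Schrödinger bridge can be approximated by solving a small problem between cells and lifting the solution with the prescribed within-cell laws. How much accuracy does this lose in the worst case? For a positive finite reference with largest within-cell log cross-ratio $D$, known bounds place the worst-query Kullback–Leibler (KL) error between $\log\cosh(D/4)$ and $\min\{2D,D^2/2\}$, a factor of 16 apart for small $D$. We show that averaging the log kernel under the query's conditionals keeps both KL directions below $4\log\cosh(D/4)$ at every scale. The forward error is at most $2\log\frac{\sinh(D/2)}{D/2}\le D^2/12$, and the first expression is optimal for every $D$. With $B$ cells, sampling $O(B^2\log B)$ reference entries nearly attains these bounds. For a coarse kernel fixed in advance with residual $\eta$, we replace $\min\{2\eta,\eta^2/2\}$ by the exact worst-case function. Finally, averaging lowers the small-risk factor for partition selection from 16 to 8, and improving either factor in its own model is NP-hard.

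## 1 INTRODUCTION

A Schrödinger bridge is the path law closest to a reference process among those with two given endpoint laws (Léonard, 2014). When one reference serves many endpoint pairs, it is attractive to group states into cells, couple the cells, and restore fine detail by conditional sampling. Anonymous (2027) proved that this conditional lift is accurate uniformly over queries. Their main result, Theorem 4.3, bounds each KL direction by $\min\{2\eta,\eta^2/2\}$ for an interaction residual $\eta$. It also shows that $\eta\le D$ is achievable and that some query has error at least $\log\cosh(D/4)$. Is the gap between these bounds caused by the analysis, by the solver, or by the partition?

Most of it is caused by the solver. A frozen coarse kernel holds one number for each pair of cells, and a query can concentrate on states for which that number is wrong. If the number is instead averaged under the query, the remaining error is an average of antisymmetric comparisons between states of one cell. Such averages are score vectors of tournaments, and they are never more dispersed than a uniform variable. This observation gives a leading constant six times smaller.

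**The paper makes four contributions.** (i) We determine the exact error bound for frozen kernels, and it holds on general state spaces. (ii) We bound the averaged lift within a factor 4 of the converse at every scale, and within $8/3+o(1)$ at small scale. (iii) We construct references showing that these bounds are optimal. (iv) We halve the partition-selection factor and prove matching hardness results.

| Quantity | Anonymous (2027) | This paper |
|---|---|---|
| Frozen kernel, finite states | $\min\{2\eta,\eta^2/2\}$ | $\Psi(\eta)$ in (4), optimal for every $\eta$ |
| Frozen kernel, general states | $2\eta$ | $\Psi(\eta)$ |
| Best lift, forward KL | $\min\{2D,D^2/2\}$ | $\Phi(D)$ in (5), optimal for every $D$ |
| Ratio to the converse as $D\to0$ and $D\to\infty$ | 16 and 8 | $8/3$ and 4, both optimal |
| Small-risk selection factor | 16 | 8, optimal unless P = NP |

The last three improvements use the averaged kernel, which reads reference entries at query time. We prove that frozen kernels cannot deliver them, assuming P ≠ NP for the last.

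## 2 Related Work

The closest work is Anonymous (2027), whose setting, converse and partition rule we adopt. Their Theorem 4.4 introduces the averaged kernel as a diagnostic and shows that it gives the best lift in forward KL. Its sharp uniform error, its reverse error and its sampled implementation are new here. Lifts also appear as block approximations (Carlier et al., 2017) and in quantized bridges with Wasserstein guarantees (Fuchs et al., 2026). Ye et al. (2026) control centroid approximations for Euclidean costs.

In stability theory, Eckstein & Nutz (2022, Proposition 3.12) bound the sum of both KL directions by $\eta^2$ under a uniform cost perturbation of size $\eta$. Duan et al. (2026) prove Hellinger stability with constants exponential in the cost. The function $\Psi$ is classical as a scalar constant. It is the logarithm of Specht's ratio (Specht, 1960), and it bounds the KL of bounded-range privacy mechanisms (Dong et al., 2020). Our upper bound by $\Psi$ is a short combination of these ingredients. The harder part is its optimality against every frozen kernel.

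The tournament inequality goes back to Landau (1953) and Moon (1963), with continuum and convex-order forms in Thörnblad (2016) and Aldous & Kolesnik (2018). Our reverse-KL estimate uses the logarithmic dual bound of Honda & Takemura (2010).

For partition selection, farthest-first traversal is due to Gonzalez (1985), and Bulteau et al. (2015) prove hardness of maximum-norm co-clustering. Our reduction combines the coloring gap of Zuckerman (2007) with pairwise independent hashing (Carter & Wegman, 1979).

## 3 Problem setup

Fix $K\in\mathbb R_{>0}^{N\times N}$, put $L=\log K$ entrywise, and let $q:[N]\to[B]$ be surjective. A query is a pair of probability vectors $\mu,\nu$, possibly with zeros. Its exact coupling $Q$ minimizes $\sum_{ij}\gamma_{ij}\log(\gamma_{ij}/K_{ij})$ over the set $\Pi(\mu,\nu)$ of couplings.

Write $a=q(i)$ and $b=q(j)$, and let $\mu_a,\nu_b$ be the conditional laws on cells. A *lift* is a coupling
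$$P_{ij}=\Gamma_{ab}\,\mu_a(i)\nu_b(j),\qquad \Gamma\in\Pi(q_\#\mu,q_\#\nu).$$
For a positive coarse kernel $W$, let $P_W$ be the lift whose $\Gamma$ is the Sinkhorn scaling of $W$. The *averaged kernel* and its lift are
$$\log W^\dagger_{ab}=\sum_{i,j}\mu_a(i)\nu_b(j)L_{ij},\qquad P^\dagger=P_{W^\dagger}.\tag{1}$$

Put $\Delta(P,Q)=\max\{\mathrm{KL}(P\|Q),\mathrm{KL}(Q\|P)\}$. The forward adaptive, adaptive and frozen risks are
$$\mathcal A_q^{\to}=\sup_{\mu,\nu}\inf_{P\text{ lift}}\mathrm{KL}(P\|Q),\qquad 
\mathcal A_q=\sup_{\mu,\nu}\inf_{P\text{ lift}}\Delta(P,Q),\qquad 
\mathcal R_q=\inf_W\sup_{\mu,\nu}\Delta(P_W,Q).$$
Attaching the same conditional reference bridges to $P$ and $Q$ preserves both KL directions by the chain rule. All our error bounds therefore apply to path laws.

The reference enters through two quantities. With $\operatorname{osc}=\max-\min$, let
$$d_K(i,k)=\max\{\operatorname{osc}_j(L_{ij}-L_{kj}),\ \operatorname{osc}_j(L_{ji}-L_{jk})\},$$
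$$D_q=\max_{q(i)=q(k)}d_K(i,k),\qquad \eta_q=\min_{u,v,W}\max_{i,j}|L_{ij}-u_i-v_j-\log W_{ab}|.\tag{2}$$
Thus $D_q$ is the largest absolute log cross-ratio of a rectangle whose two rows or two columns share a cell. Anonymous (2027) proves $\eta_q\le D_q$ and
$$\log\cosh(D_q/4)\le\mathcal A_q^\to\le\mathcal A_q\le\mathcal R_q\le\min\{2\eta_q,\eta_q^2/2\}.\tag{3}$$
Appendix A reproves the parts we use.

## 4 Cross-ratios determine the error of a lift

We begin with frozen kernels. Define
$$\Psi(x)=x\coth x-1+\log\frac{\sinh x}{x}.\tag{4}$$
For every $x>0$ we have $\Psi(x)<\min\{2x,x^2/2\}$. Near zero, $\Psi(x)=x^2/2-x^4/36+O(x^6)$. At infinity, $\Psi(x)=2x-\log(2x)-1+o(1)$.

**Theorem 4.1** (Frozen-kernel accuracy)**.** *If $|L_{ij}-u_i-v_j-\log W_{ab}|\le\eta$ for all $i,j$, then every query satisfies $\Delta(P_W,Q)\le\Psi(\eta)$.*

*More generally, let $r,\widehat r$ be equivalent finite measures on a product space with $|\log(\mathrm dr/\mathrm d\widehat r)|\le\eta$. If $Q$ and $P$ minimize entropy relative to $r$ and $\widehat r$ over $\Pi(\mu,\nu)$, with finite values, then $\Delta(P,Q)\le\Psi(\eta)$.*

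### 4.1 Averaged kernels: a characterization within a factor of four

Our main result is stated with the functions
$$\Phi(x)=2\log\frac{\sinh(x/2)}{x/2},\qquad
\Theta(x)=\begin{cases}\displaystyle\sum_{k\ge1}\frac{x^{2k}}{k(2k+1)(2k+2)},&x\le1,\\[2mm] x-\log x+\tfrac12-2\log2,&x\ge1.\end{cases}\tag{5}$$
Both equal $x^2/12+O(x^4)$ near zero and $x-O(\log x)$ at infinity.

**Theorem 4.2** (Averaged-kernel accuracy)**.** *For every positive finite $K$, every partition $q$ and every query,*
$$\mathrm{KL}(P^\dagger\|Q)\le\min\{\Phi(D_q),\Psi(\eta_q)\},\qquad \mathrm{KL}(Q\|P^\dagger)\le\Theta(D_q).\tag{6}$$
*Both bounds are at most $4\log\cosh(D_q/4)$. Hence*
$$\log\cosh(D_q/4)\le\mathcal A_q^\to\le\mathcal A_q\le4\log\cosh(D_q/4),\tag{7}$$
*and the factor 4 can be replaced by $8/3+O(D_q^2)$ as $D_q\to0$.*

**Why it holds.** After suitable endpoint terms are removed, $L-\log W^\dagger$ is a sum of two tournament scores, one for each endpoint. It is dominated in convex order by a sum of two independent uniform variables on $[-D_q/2,D_q/2]$. An exponential test function then bounds the forward KL, and a logarithmic one bounds the reverse KL (Appendix B.2).

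### 4.2 Can any of these bounds be lowered?

**Theorem 4.3** (Exact envelopes)**.** *For every $x>0$, with suprema over all positive finite references and partitions,*
$$\sup_{D_q\le x}\mathcal A_q^\to=\Phi(x),\qquad 
\sup_{D_q\le x}\mathcal R_q=\sup_{\eta_q\le x}\mathcal R_q=\Psi(x).\tag{8}$$
*There is also a two-state reference with $D_q=x$ whose three risks all equal $\log\cosh(x/4)$.*

The ratio $\Phi(x)/\log\cosh(x/4)$ tends to $8/3$ at zero and to 4 at infinity, so both factors in Theorem 4.2 are optimal. The ratio $\Psi(x)/\Phi(x)$ tends to 6 at zero. Freezing the kernel therefore raises the worst-case leading constant exactly sixfold. The extremal references are sawtooth kernels on a cyclic group and on a hypercube (Appendix B.3).

## 5 A sampled solver on coarse states

Evaluating (1) exactly can take $N^2$ operations. A few samples from each cell avoid this cost.

**Algorithm 1** Sampled averaged lift

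*Offline stage*

1. Choose $B$ distinct centers $c_a$ by farthest-first traversal in $d_K$.
2. Assign each center to itself and every other state to a nearest center. Call the partition $q_B$ and its covering radius $r_B$.

*Online stage*

3. For every cell of positive mass and $s\in[m]$, draw independently $i_{a,s}\sim\mu_a$ and $j_{b,s}\sim\nu_b$.
4. Set $\log\widehat W_{ab}=m^{-1}\sum_sL_{i_{a,s},\,j_{b,s}}$.
5. Scale $\widehat W$ to the coarse marginals and return $\widehat P=P_{\widehat W}$ implicitly.

With $I$ scaling iterations, the online stage costs $O(N+(m+I)B^2)$, against $O(N+IB^2)$ for a frozen kernel. It reads at most $mB^2$ entries of $K$, so the reference must be stored or given by a formula. Our error bounds refer to converged scaling, which has exact marginals.

**Proposition 5.1** (Sampling error)**.** *Run the online stage on any partition $q$, with $0<\varepsilon,\delta<1$ and $m\ge\log(2B^2/\delta)/(3\varepsilon^2)$. For each query, with probability at least $1-\delta$, each KL direction for $\widehat P$ exceeds the same direction for $P^\dagger$ by at most*
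$$\varepsilon\min\{4D_q,D_q^2\}=O(\varepsilon)\log\cosh(D_q/4).$$

We next compare the offline stage with the best partition of equal size. Let $\mathcal A_B^{\to*}\le\mathcal A_B^*\le\mathcal R_B^*$ be the minima of the three risks over $B$-cell partitions.

**Theorem 5.2** (Partition selection)**.** *On $q_B$, every query satisfies*
$$\mathrm{KL}(P^\dagger\|Q)\le8\mathcal A_B^{\to*},\qquad 
\Delta(P^\dagger,Q)\le\min\{16,\ 8+O(\mathcal A_B^*)\}\,\mathcal A_B^*,\tag{9}$$
*with an absolute implied constant. The frozen kernel $W_{ab}=K_{c_ac_b}$ satisfies $\Delta(P_W,Q)\le16\mathcal R_B^*$ at every risk level.*

Theorem 6.1 of Anonymous (2027) gives the factor $16+O(\mathcal R_B^*)$ against $\mathcal R_B^*$. The bound (9) halves the leading factor and holds against the stronger benchmark $\mathcal A_B^*$.

## 6 Computational limits of partition selection

**Theorem 6.1** (Approximation thresholds)**.** *Fix $\varepsilon,\tau>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given a rational $K$ and a budget $B$, always returns a $B$-cell partition with*
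$$\mathcal R_q\le(16-\varepsilon)\mathcal R_B^*.$$
*The same holds for each of the guarantees $\mathcal A_q\le(8-\varepsilon)\mathcal A_B^*$ and $\mathcal A_q^\to\le(8-\varepsilon)\mathcal A_B^{\to*}$. These statements remain true for symmetric kernels with $\mathcal R_B^*\le\tau$.*

**Why it holds.** A coloring gap forces cells of twice the optimal diameter, which costs a factor 4 in KL. The reduction also forces row errors and column errors to occur in the same blocks, whereas a good partition keeps them apart. For an adaptive kernel their variances add, giving 8. For a frozen kernel their amplitudes add, giving 16 (Appendix B.5).

## 7 Conclusion

The within-cell cross-ratio determines the best achievable lift error up to a factor 4, and a sampled coarse kernel nearly attains this guarantee. The frozen envelope, the forward adaptive envelope and both small-risk selection thresholds are now exact. We determine the two-direction adaptive envelope only to leading order at zero and infinity, and its intermediate values remain open. All results are worst-case guarantees, and we report no experiments.

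# Appendix

## A NOTATION AND CONVENTIONS

Couplings are restricted to $\operatorname{supp}\mu\times\operatorname{supp}\nu$, and cells of zero mass are dropped. We set $\Psi(0)=\Phi(0)=0$ and $\operatorname{mid}=(\max+\min)/2$. A *block* is a product of two cells.

Write $X\equiv Y$ if $X_{ij}-Y_{ij}$ is a function of $i$ plus a function of $j$. In that case $\langle P-Q,X\rangle=\langle P-Q,Y\rangle$ whenever $P$ and $Q$ have equal marginals. The exact coupling is the unique positive coupling with $\log Q\equiv L$, and $\log(P_W)_{ij}\equiv\log W_{ab}$.

**Lemma A.1** (Anonymous, 2027)**.**

1. *If every cell has a center $c_a$ within $d_K$-distance $r$ of its states, then $W_{ab}=K_{c_ac_b}$ has residual at most $r$. In particular $\eta_q\le D_q$.*
2. *$\mathcal A_q^\to\ge\log\cosh(D_q/4)$.*
3. *$\mathcal A_B^{\to*}\ge\log\cosh(r_B/4)$.*

*Proof.* (1) Put $u_i=\operatorname{mid}_j(L_{ij}-L_{c_aj})$ and $v_j=\operatorname{mid}_i(L_{ij}-L_{ic_b})$. For all $i,j$,
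$$|L_{ij}-L_{c_aj}-u_i|\le r/2,\qquad |L_{ij}-L_{ic_b}-v_j|\le r/2.\tag{10}$$
Combine the first inequality at $(i,j)$ with the second at $(c_a,j)$.

(2) Take uniform marginals on a rectangle attaining $D_q>0$. One side lies in a single cell, so the only lift is uniform. The exact coupling has entries $e^{\pm D_q/4}/(4\cosh(D_q/4))$, two of each sign. The forward KL is $\log\cosh(D_q/4)$.

(3) If $r_B>0$, the centers and a farthest state are $B+1$ points at mutual distance at least $r_B$. Every $B$-cell partition merges two of them. Apply (2). □

## B PROOFS AND THEORETICAL DETAILS

We first reduce both KL directions to convex moments of a residual and then bound those moments. The extremal examples, the solver analysis and the hardness reduction follow.

### B.1 Entropy bounds and frozen kernels

**Lemma B.1** (Two moment bounds)**.** *Let $P,Q$ be positive couplings with equal marginals. Suppose $\log(Q/P)\equiv g$ and $\mathbb E_Pg=0$. For every $\lambda>\max g$,*
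$$\mathrm{KL}(P\|Q)\le\log\mathbb E_Pe^g,\qquad \mathrm{KL}(Q\|P)\le\lambda-1-\mathbb E_P\log(\lambda-g).$$

*Proof.* Call the two divergences $F$ and $G$. Equal marginals give
$$F+G=\langle Q-P,\log(Q/P)\rangle=\mathbb E_Qg.$$
Hence $F=\mathbb E_Q\log(e^gP/Q)\le\log\mathbb E_Pe^g$ by Jensen's inequality. Next apply $\log y\le y-1$ to $y=(\lambda-g)Q/P$ and integrate under $P$. This gives $\mathbb E_P\log(\lambda-g)-F\le\lambda-1-\mathbb E_Qg$. Substitute $\mathbb E_Qg=F+G$. □

**Lemma B.2** (Specht's bound)**.** *If $X$ takes values in an interval of length $2x>0$, then $\log\mathbb Ee^X-\mathbb EX\le\Psi(x)$. Equality holds for some nondegenerate law on $\{-x,x\}$.*

*Proof.* Translate so that $|X|\le x$, and put $S=\sinh(x)/x$. Convexity gives $\mathbb Ee^X\le\cosh x+S\,\mathbb EX$. Now use $\log y\le\log S+y/S-1$. Both steps are equalities when $X\in\{-x,x\}$ has mean $1-x\coth x$, which lies in $(-x,0)$. □

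**Lemma B.3** (Scalar comparisons)**.** *For $x>0$ we have $\Phi(x)\le x^2/12$ and*
$$\Psi(x)<4\log\cosh(x/2)\le\min\{2x,\ x^2/2,\ 16\log\cosh(x/4)\},$$
$$\max\{\Phi(x),\Theta(x)\}\le4\log\cosh(x/4).$$

*Proof.* The first claim is $\sinh(y)/y\le e^{y^2/6}$, which holds term by term. The function $4\log\cosh(x/2)-\Psi(x)$ vanishes at zero and has derivative $x^{-1}(1-x/\sinh x)^2>0$. The next three bounds follow from $\cosh y\le\min\{e^y,e^{y^2/2}\}$ and $\cosh 2y\le\cosh^4y$. The last bound on $\Phi$ follows from $\sinh(2y)/(2y)\le\cosh^2y$.

For $\Theta$, partial fractions give
$$\sum_{k\ge1}\frac1{k(2k+1)(2k+2)}=\sum_{k\ge1}\Big(\frac1{2k}-\frac2{2k+1}+\frac1{2k+2}\Big)=\frac32-2\log2<0.114.\tag{11}$$
For $x\le1$ this yields $\Theta(x)\le0.114x^2\le x^2/8-x^4/768\le4\log\cosh(x/4)$.

For $x\ge1$ the claim is equivalent to
$$h(x):=x(1+e^{-x/2})^4\ge4\sqrt e=6.594\ldots$$
The sign of $h'$ is that of the convex function $e^{x/2}+1-2x$. This function is positive at 1, negative at 3.7, and positive for large $x$. So $h$ is minimized on $[1,\infty)$ either at 1 or at a root $x_0>3.7$. We have $h(1)>6.66$. At the root, $h(x_0)=16x_0^5/(2x_0-1)^4$. This expression increases for $x_0>5/2$ and exceeds $6.61$ at $3.7$. □

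*Proof of Theorem 4.1.* Let $P=P_W$ and let $X$ be the residual, so that $\log(Q/P)\equiv X$ and $|X|\le\eta$. Lemma B.1 with $g=X-\mathbb E_PX$, followed by Lemma B.2, gives $\mathrm{KL}(P\|Q)\le\Psi(\eta)$. Exchanging $P$ and $Q$ and negating $X$ gives the other direction.

In the general case put $X=\log(\mathrm dr/\mathrm d\widehat r)$. By Csiszár (1975), an entropy minimizer $Q$ over a convex set satisfies $\mathrm{KL}(P\|Q)\le\mathrm{KL}(P\|r)-\mathrm{KL}(Q\|r)$ for every $P$ in that set. Adding the corresponding inequality for $\widehat r$ gives
$$\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)\le\mathbb E_QX-\mathbb E_PX.$$
Both divergences are thus finite. Jensen's inequality gives $\mathbb E_QX-\mathrm{KL}(Q\|P)\le\log\mathbb E_Pe^X$. Lemma B.2 and symmetry finish the proof. □

### B.2 Tournament scores and averaged kernels

Write $D=D_q$, and let $U,U'$ be independent and uniform on $[-D/2,D/2]$.

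**Lemma B.4** (Weighted Landau inequality)**.** *Let $p$ be a probability vector and $z$ an antisymmetric matrix with $|z_{ik}|\le D/2$. Put $y_i=\sum_kp_kz_{ik}$. Every differentiable convex $f$ on $[-D/2,D/2]$ satisfies $\sum_ip_if(y_i)\le\mathbb Ef(U)$.*

*Proof.* Order the indices so that $y_i$ is nondecreasing, and put $y_i^*=\frac D2\sum_kp_k\operatorname{sgn}(i-k)$. Convexity and antisymmetry give
$$\sum_ip_i\big(f(y_i^*)-f(y_i)\big)\ge\sum_ip_if'(y_i)(y_i^*-y_i)=\sum_{i>k}p_ip_k\big(f'(y_i)-f'(y_k)\big)\Big(\frac D2-z_{ik}\Big)\ge0.$$
Cut $[-D/2,D/2]$ into consecutive intervals of lengths $Dp_i$. Their midpoints are the $y_i^*$, so Jensen's inequality gives $\sum_ip_if(y_i^*)\le\mathbb Ef(U)$. □

**Proposition B.5** (Residual comparison)**.** *For every query there are $u,v$ such that*
$$g_{ij}=L_{ij}-\log W_{ab}^\dagger-u_i-v_j$$
*satisfies $|g|\le D$ and has the following property. On every block, for every differentiable convex $f$ on $[-D,D]$,*
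$$\mathbb E_{\mu_a\otimes\nu_b}f(g)\le\mathbb Ef(U+U').\tag{12}$$
*In particular $g$ has mean zero on every block.*

*Proof.* For $i,k$ in one cell and $j,l$ in one cell, define
$$\omega_{ik}=\operatorname{mid}_{j'\in[N]}(L_{ij'}-L_{kj'}),\qquad \omega'_{jl}=\operatorname{mid}_{i'\in[N]}(L_{i'j}-L_{i'l}).$$
Both arrays are antisymmetric. Set $u_i=\sum_k\mu_a(k)\omega_{ik}$ and $v_j=\sum_l\nu_b(l)\omega'_{jl}$. Then $g_{ij}=g^{(1)}_{ij}+g^{(2)}_{aj}$, where
$$g^{(1)}_{ij}=\sum_k\mu_a(k)\big[L_{ij}-L_{kj}-\omega_{ik}\big],\qquad 
g^{(2)}_{aj}=\sum_l\nu_b(l)\Big[\sum_k\mu_a(k)(L_{kj}-L_{kl}-\omega'_{jl})\Big].$$
For fixed $j$, the first bracket is antisymmetric in $(i,k)$. The second is antisymmetric in $(j,l)$. Both have absolute value at most $D/2$ by the definition of $D$, so $|g|\le D$.

Apply Lemma B.4 first to $i\sim\mu_a$ with $j$ fixed, and then to $j\sim\nu_b$ with $U$ fixed:
$$\mathbb Ef(g^{(1)}+g^{(2)})\le\mathbb Ef(U+g^{(2)})\le\mathbb Ef(U+U').$$
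Taking $f(y)=\pm y$ gives the zero mean. □

*Proof of Theorem 4.2.* We have $\log(Q/P^\dagger)\equiv g$. Since $P^\dagger$ is a mixture of the laws $\mu_a\otimes\nu_b$, Lemma B.1 and (12) give
$$\mathrm{KL}(P^\dagger\|Q)\le\log\mathbb Ee^{U+U'}=\Phi(D).$$
Every lift $P$ has $\mathbb E_Pg=0$, so $\langle P-P^\dagger,\log(P^\dagger/Q)\rangle=0$. This recovers the identity of Anonymous (2027),
$$\mathrm{KL}(P\|Q)=\mathrm{KL}(P\|P^\dagger)+\mathrm{KL}(P^\dagger\|Q).\tag{13}$$
Taking $P=P_W$ for a minimizer in (2) and using Theorem 4.1 gives the bound $\Psi(\eta_q)$.

For $\lambda>D$, apply (12) to $f(y)=-\log(\lambda-y)$. The variable $U+U'$ is symmetric, with moments $\mathbb E(U+U')^{2k}=2D^{2k}/((2k+1)(2k+2))$. Lemma B.1 therefore gives
$$\mathrm{KL}(Q\|P^\dagger)\le\lambda-1-\log\lambda+\sum_{k\ge1}\frac{(D/\lambda)^{2k}}{k(2k+1)(2k+2)}.$$
As $\lambda\downarrow\max\{1,D\}$, the right side tends to $\Theta(D)$ by (11). Lemmas A.1 and B.3 give (7). The small-scale factor follows from $\log\cosh(D/4)=D^2/32+O(D^4)$. □

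### B.3 Extremal references

*Proof of Theorem 4.3.* The upper bounds in (8) follow from Theorems 4.1 and 4.2 and $\eta_q\le D_q$.

For the lower bounds, define the sawtooth $s(t)=(t\bmod n)/n\in[0,1)$ on $\mathbb Z_n$. For fixed $\tau,\tau'$, put $d=s(\tau'-\tau)$. Then
$$s(t-\tau)-s(t-\tau')\in\{d-1,d\}\ \text{ for all }t,\qquad 0\in[d-1,d].\tag{14}$$

**The adaptive envelope.** Take states $(a,\tau)\in\mathbb Z_n^2$ with cell $a$, and the symmetric log kernel
$$L_{(a,\tau),(b,\tau')}=x\,[s(b-\tau)+s(a-\tau')].$$
By (14), $D_q\le x$. Use uniform marginals and put $Z=n^{-1}\sum_te^{xs(t)}$. Every row and column of $K$ sums to $n^2Z^2$, so $Q=K/(n^4Z^2)$.

Under any lift $P$, the coordinates $\tau,\tau'$ are uniform given $(a,b)$. Hence $\mathbb E_PL=x(n-1)/n$ and
$$\mathrm{KL}(P\|Q)=\mathrm{KL}(P\|\mathrm{unif})+2\log Z-x\frac{n-1}{n}.$$
The first term is nonnegative. As $n\to\infty$, the rest tends to $2\log\frac{e^x-1}{x}-x=\Phi(x)$.

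**The frozen envelope.** Fix integers $0<l<k<n$ and a number $M>0$. Let $\mathbf 1_t$, for $t\in\mathbb Z_n$, be the unit vectors of $\mathbb F_2^n$. Take states $(a,\tau)\in\mathbb F_2^n\times\mathbb Z_n$ with cell $a$, and set
$$L_{(a,\tau),(b,\tau')}=\begin{cases}x\,[s(t-\tau)+s(t-\tau')],&a+b=\mathbf 1_t,\\-M,&a+b\text{ is not a unit vector}.\end{cases}$$
By (14), $\eta_q\le D_q\le x$ for every $M$.

Choose a random query as follows. Draw $\tau$ uniformly, and then draw a uniform coset $C$ of the span of $\{\mathbf 1_{\tau+h}:-l\le h<k-l\}$. Let both marginals be uniform on $C\times\{\tau\}$. The query uses at most one state per cell, so its couplings can be viewed as matrices indexed by cells.

On $C\times C$ the kernel has constant row and column sums, and $Q$ is its normalization. Let $\kappa$ be the $Q$-mass of the hypercube edges. Conditional on an edge, $a$ is uniform on $C$ and $b=a+\mathbf 1_{\tau+h}$, where $h$ is independent of $a$ with law $\pi_h\propto e^{2xs(h)}$. Neither $\kappa$ nor $\pi$ depends on the query, and $\kappa\to1$ as $M\to\infty$.

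Obtain $\widetilde Q$ from $Q$ by replacing $\pi$ with the uniform law on its $k$ values, leaving all nonedges unchanged. This preserves the marginals. After averaging over queries, both $Q$ and $\widetilde Q$ spread mass $\kappa$ uniformly over all directed hypercube edges. Hence $\widetilde Q-Q$ has average zero.

For any frozen $W$, with $\operatorname{Ent}$ denoting Shannon entropy,
$$\begin{aligned}\mathrm{KL}(Q\|P_W)&=\mathrm{KL}(\widetilde Q\|P_W)+\operatorname{Ent}(\widetilde Q)-\operatorname{Ent}(Q)+\langle\widetilde Q-Q,\log W\rangle\\&\ge\kappa\,\mathrm{KL}(\pi\|\mathrm{unif})+\langle\widetilde Q-Q,\log W\rangle.\end{aligned}$$
Averaging removes the last term, so $\mathcal R_q\ge\kappa\,\mathrm{KL}(\pi\|\mathrm{unif})$.

Let $M,n\to\infty$. Then $s(h)\to1$ for $h<0$ and $s(h)\to0$ for $h\ge0$. The lower bound tends to
$$\mathrm{KL}(\mathrm{Ber}(p')\|\mathrm{Ber}(p)),\qquad p=\frac lk,\quad p'=\frac{pe^{2x}}{1-p+pe^{2x}}.$$
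This equals $\log\mathbb Ee^X-\mathbb EX$, where $X=-x$ with probability $p'$ and $X=x$ otherwise. The available values of $p'$ are dense in $(0,1)$. By the equality case of Lemma B.2, the supremum is $\Psi(x)$.

**The two-state reference.** Take $N=2$, $B=1$ and $L_{ij}=x\,\mathbf 1\{i=j=1\}$. Queries with a point-mass marginal have zero error. For any other query, let $Q_t$ be the coupling with log odds ratio $t$. The only lift is $Q_0$, and $Q=Q_x$.

Differentiating the odds ratio gives
$$V(t):=\frac{\mathrm d}{\mathrm dt}Q_t(1,1)=\Big(\sum_{ij}Q_t(i,j)^{-1}\Big)^{-1}.$$
Let $\alpha$ and $\beta$ be the geometric means of the diagonal and off-diagonal entries. Then $\alpha+\beta\le1/2$ and $\alpha/\beta=e^{t/2}$, so
$$V(t)^{-1}\ge2(\alpha^{-1}+\beta^{-1})\ge4(\alpha+\beta)(\alpha^{-1}+\beta^{-1})=16\cosh^2(t/4).$$
The derivative of $\mathrm{KL}(Q_t\|Q_0)$ is $tV(t)$, and the two KL directions at $t=x$ sum to $x\int_0^xV$. They therefore equal $\int_0^xtV\,\mathrm dt$ and $\int_0^x(x-t)V\,\mathrm dt$. Since the upper bound on $V$ is decreasing, both are at most
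$$\int_0^x\frac{x-t}{16\cosh^2(t/4)}\,\mathrm dt=\log\cosh(x/4).$$
Lemma A.1(2) gives equality of the three risks. □

### B.4 Sampling and selection

*Proof of Proposition 5.1.* Take $g$ from Proposition B.5 and put $\xi_{ab}=m^{-1}\sum_sg_{i_{a,s},j_{b,s}}$. The sampled endpoint terms depend only on $a$ or only on $b$, so $\log(\widehat P/P^\dagger)\equiv\xi$. If $D=0$, then $\xi=0$ and there is nothing to prove.

Otherwise, each $\xi_{ab}$ averages $m$ independent variables. By (12) they satisfy $\mathbb Ee^{tg}\le e^{t^2D^2/12}$ for all real $t$. Chernoff's bound and a union bound give
$$\Pr\{\max_{a,b}|\xi_{ab}|>\varepsilon D\}\le2B^2e^{-3m\varepsilon^2}\le\delta.$$
Outside this event, Theorem 4.1 applied to the reference $\widehat W_{q(i)q(j)}$ gives
$$\Delta(\widehat P,P^\dagger)\le\Psi(\varepsilon D)\le\varepsilon\min\{2D,D^2/2\}.$$
The forward claim follows from (13). For the reverse claim, use
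$$\mathrm{KL}(Q\|\widehat P)=\mathrm{KL}(Q\|P^\dagger)+\mathrm{KL}(P^\dagger\|\widehat P)-\langle Q-P^\dagger,\xi\rangle.$$
Pinsker's inequality and (6) give $\|Q-P^\dagger\|_1\le\min\{2,D/\sqrt6\}$. The last term is thus also at most $\varepsilon\min\{2D,D^2/2\}$ in absolute value. □

*Proof of Theorem 5.2.* Write $r=r_B$. Lemma A.1, Theorem 4.1 and Lemma B.3 bound the frozen error by $\Psi(r)\le16\log\cosh(r/4)\le16\mathcal R_B^*$.

For the averaged lift, take $u,v$ from (10) and put $L'_{ij}=L_{ij}-u_i-v_j$. When one index moves within a cell and the other is fixed, $L'$ stays in an interval of length $r$. Let $\bar L'_{aj}=\sum_k\mu_a(k)L'_{kj}$ and
$$g_{ij}=\big(L'_{ij}-\bar L'_{aj}\big)+\Big(\bar L'_{aj}-\sum_l\nu_b(l)\bar L'_{al}\Big).$$
Then $g\equiv\log(Q/P^\dagger)$ and $|g|\le2r$. Under $P^\dagger$, the first summand is centered given $(a,j)$, and the second is centered given $(a,b)$. Each has conditional range at most $r$. Two applications of Lemma B.2 give
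$$\log\mathbb E_{P^\dagger}e^{tg}\le2\Psi(tr/2),\qquad t>0.\tag{15}$$
With $t=1$, Lemmas B.1, B.3 and A.1 yield
$$\mathrm{KL}(P^\dagger\|Q)\le2\Psi(r/2)\le8\log\cosh(r/4)\le8\mathcal A_B^{\to*}.$$

For the reverse direction, the triangle inequality gives $D_{q_B}\le2r$. Theorem 4.2 then bounds the error by $4\log\cosh(r/2)\le16\log\cosh(r/4)\le16\mathcal A_B^*$.

Suppose now that $r\le1/4$. The functions $-\log(1-y)$ and $y+(e^{2y}-1-2y)/4$ agree through third order, so they differ by $O(y^4)$ on $|y|\le1/2$. Lemma B.1 with $\lambda=1$ and (15) with $t=2$ give
$$\mathrm{KL}(Q\|P^\dagger)\le\frac{e^{r^2}-1}{4}+O(r^4)=(8+O(r^2))\log\cosh(r/4).$$
Here $r^2=O(\mathcal A_B^*)$ by Lemma A.1(3), which proves (9). If $r>1/4$, then $\mathcal A_B^*$ exceeds an absolute positive constant, and the factor 16 already implies (9). □

### B.5 The hardness reduction

We use the gap form of Zuckerman's (2007) theorem: for every fixed $\gamma\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs with chromatic number $\chi\le n^\gamma$ from those with $\chi\ge n^{1-\gamma}$. Call these the YES and NO cases.

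*Proof of Theorem 6.1.* **Step 1: two graphs.** Take $\gamma=1/20$ and an instance $\mathsf G_0$ with $n_0$ vertices. We may assume that it has an edge and that $n_0$ is large. Since 3-colorability is NP-complete, we can construct in polynomial time a graph $\mathsf H$ that is 3-colorable exactly when $\chi(\mathsf G_0)\le n_0^{1/20}$. Let $h=|V(\mathsf H)|$.

In the NO case, some nonempty vertex set $Y_0$ contains no independent set larger than $|Y_0|n_0^{-9/10}$. Otherwise, repeatedly removing a largest independent set would color $\mathsf G_0$ with at most $n_0^{9/10}\log n_0+1<n_0^{19/20}$ colors.

Let $k\ge1$ be least with $n:=n_0^k\ge4h^2$. Define $\mathsf G=(V,E)$ on $V=V(\mathsf G_0)^k$ by joining tuples that are adjacent in at least one coordinate. Its size is polynomial. Product colorings are proper, and every coordinate projection of an independent set is independent. Therefore:

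- In the YES case, $\mathsf H$ is 3-colorable and $\chi(\mathsf G)\le n^{1/20}$.
- In the NO case, $\mathsf H$ is not 3-colorable, and every independent subset of $Y=Y_0^k$ has size at most $|Y|n^{-9/10}$.

**Step 2: the reference.** Orient each $e\in E$. Let $\varphi_e:V\to\{-1,0,1\}$ equal $1$ at its head, $-1$ at its tail, and $0$ elsewhere. Define
$$\mathcal L=[3]\times E\times E\times\{\pm1\},\qquad \ell=|\mathcal L|,\qquad \delta=\frac1{6|E|}.$$
Choose a prime $p>8\ell^2/\delta^3$ of polynomial size. Fix a map $\pi:\mathbb F_p\to\mathcal L$ under which every label has at least $p/(2\ell)$ preimages.

States are triples $(v,s,z)\in V(\mathsf H)\times\mathbb F_p^2\times V^3$. The states with a given $(v,s)$ form a *copy* of type $v$. Order $V(\mathsf H)$ and define a symmetric matrix $M$ as follows. Within a copy, $M=3$. For an edge $vw$ of $\mathsf H$ with $v<w$, set
$$M_{(v,s,z),(w,t,z')}=\frac\sigma2\big(\varphi_e(z_x)+\varphi_f(z'_x)\big),\qquad (x,e,f,\sigma)=\pi(s_1+s_2t_1).$$
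All entries not fixed by these rules and symmetry are zero. Put
$$K=\exp(\theta M)\ \text{ entrywise},\qquad B=hp^2n^2\lfloor n^{1/20}\rfloor,$$
where $\theta>0$ is a small constant with $\exp(\theta/2)$ rational. The kernel is rational and has polynomial size. Since $-1\le M\le3$, Theorem 4.1 gives $\mathcal R_B^*\le2\theta^2$ in both cases.

**Step 3: the YES case.** Let $v\mapsto x_v\in[3]$ properly color $\mathsf H$, and properly color $\mathsf G$ with at most $n^{1/20}$ colors. In a copy of type $v$, merge states that have the same color in coordinate $x_v$ and agree in the other two coordinates. This uses at most $B$ cells. Split cells if necessary to obtain exactly $B$.

Consider a block between copies of adjacent types $v,w$, with label $(x,e,f,\sigma)$. Since $x_v\ne x_w$, coordinate $x$ is constant on at least one side. On the other side it stays in one color class, which cannot contain both ends of an edge. So $M$ has oscillation at most $1/2$ on this block. All other blocks are constant. Hence $\eta_q\le\theta/4$, and
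$$\mathcal A_B^{\to*}\le\mathcal A_B^*\le\mathcal R_B^*\le\theta^2/32.\tag{16}$$

**Step 4: obstructions.** Call a partition *obstructed* if it has either of the following.

(a) A cell that meets two copies.

(b) Four distinct rows $i_{\alpha\xi}$ and four distinct columns $j_{\beta\zeta}$, indexed by signs, with $q(i_{\alpha+})=q(i_{\alpha-})$, $q(j_{\beta+})=q(j_{\beta-})$ and
$$L_{i_{\alpha\xi},\,j_{\beta\zeta}}=\theta\alpha\beta(\xi+\zeta)/2.$$

Both conditions can be checked in polynomial time. We claim that every obstructed partition satisfies
$$\mathcal A_q^\to\ge2\log\cosh(\theta/2),\qquad \mathcal R_q\ge\log\cosh\theta.\tag{17}$$
In case (a), take merged states $i,i'$ from different copies. Then $D_q\ge L_{ii}+L_{i'i'}-2L_{ii'}\ge4\theta$. Both bounds follow from (3), because $\cosh\theta\ge\cosh^2(\theta/2)$.

In case (b), first use uniform marginals on the four rows and columns. All row and column sums of this submatrix are equal, so $Q=K/(16\cosh^2(\theta/2))$. Every lift $P$ is constant in $(\xi,\zeta)$ for fixed $(\alpha,\beta)$, so $\mathbb E_PL=0$. Therefore
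$$\mathrm{KL}(P\|Q)=\mathrm{KL}(P\|\mathrm{unif})+2\log\cosh(\theta/2),$$
which gives the first bound.

Next, for each sign $\xi$, use uniform marginals on $\{i_{+\xi},i_{-\xi}\}$ and $\{j_{+\xi},j_{-\xi}\}$. The exact coupling is $Q^\xi_{\alpha\beta}=\exp(\theta\xi\alpha\beta)/(4\cosh\theta)$. A frozen kernel returns the same $2\times2$ matrix $P$ for both signs. The mean of the two divergences $\mathrm{KL}(P\|Q^\pm)$ is $\mathrm{KL}(P\|\mathrm{unif})+\log\cosh\theta$, which gives the second bound.

**Step 5: the NO case.** We show that every $B$-cell partition without (a) has (b). Call two states $z^+,z^-$ in one cell an $(x,e)$-*pair* if $\varphi_e(z_x^\pm)=\pm1$.

In a copy with no such pair, all three projections of each cell are independent in $\mathsf G$. A cell then covers at most an $n^{-27/10}$ fraction of $Y^3$, so the copy needs at least $n^{27/10}$ cells. The number of these copies is at most
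$$Bn^{-27/10}\le hp^2n^{-13/20}\le p^2/2.$$
Consequently each type $v$ has a choice $(x_v,e_v)$ and a set $S_v\subseteq\mathbb F_p^2$ with $|S_v|\ge\delta p^2$ such that every copy $(v,s)$ with $s\in S_v$ contains an $(x_v,e_v)$-pair. Since $\mathsf H$ is not 3-colorable, it has an edge $vw$ with $v<w$ and $x_v=x_w=:x$.

Let $\lambda_\pm=(x,e_v,e_w,\pm1)$ and $T=\{t_1:t\in S_w\}$, so that $|T|\ge\delta p$. Draw $s^+,s^-$ independently and uniformly from $\mathbb F_p^2$. The vectors
$$(s_1^++s_2^+y,\ \ s_1^-+s_2^-y),\qquad y\in T,$$
are uniform on $\mathbb F_p^2$ and pairwise independent. Under $\pi$, each vector produces a given ordered pair of labels with probability at least $1/(4\ell^2)$. By Chebyshev's inequality, that label pair is missed by all $y\in T$ with probability at most $4\ell^2/(\delta p)$.

The probability of missing $(\lambda_+,\lambda_-)$ or $(\lambda_-,\lambda_+)$ is thus at most $8\ell^2/(\delta p)<\delta^2$. The probability that $s^+,s^-\in S_v$ is at least $\delta^2$. So there exist $s^\pm\in S_v$ and $t^\pm\in S_w$ such that the copies $(v,s^\alpha)$ and $(w,t^\beta)$ have label $\lambda_{\alpha\beta}$, where $\alpha\beta$ is the product of the signs. These labels force $s^+\ne s^-$ and $t^+\ne t^-$. The pairs in the four copies form obstruction (b).

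**Step 6: the gap.** As $\theta\to0$,
$$\frac{\log\cosh\theta}{\theta^2/32}\to16,\qquad \frac{2\log\cosh(\theta/2)}{\theta^2/32}\to8.$$
Fix $\theta$ so that these ratios exceed $16-\varepsilon$ and $8-\varepsilon$, and so that $2\theta^2\le\tau$. By (16) and (17), an algorithm with any of the three guarantees returns an unobstructed partition in the YES case. In the NO case every partition is obstructed. Checking the output would therefore decide the coloring gap in polynomial time. □
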